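# Coherence and Distinguishability in Random Orthogonal Ensembles: A Saturation Threshold at π/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ equiprobable orthogonal pure states in dimension $d$ are discriminated perfectly by a maximally incoherent operation. The duality relation of Liu, Zhu, Yin and Wang bounds the sum of preserved co-bits and extracted c-bits by $\log_2 d$. Equivalently, the surviving average robustness of coherence $\eta$ is at most $(d-k)/k$. We study how far this bound can be improved for Haar-random ensembles. If $k/d\to\kappa\in(0,1)$, the relation is saturated up to a vanishing error if and only if $\kappa\le\pi/4$. If $k\ge d/2$ and $d-k\gg\sqrt{d\log d}$, then with high probability $\eta$ has order $(1-k/d)^{3/2}$. The prefactor tends to $4$ when the limit $d\to\infty$ is followed by $\kappa\to1$. In every dimension $d\ge2$, almost surely, no coherence survives if $(d-k+1)^2\le d$, and some survives otherwise. We also show that the known necessary condition for saturation is not sufficient.

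## I. Introduction

Bohr's complementarity principle [1] takes its most familiar quantitative form in a two-path interferometer, where path distinguishability and fringe visibility obey $D^2+V^2\le1$ [2]. For many paths, a measure of coherence takes the place of visibility [3].

Liu, Zhu, Yin and Wang [4] found a relation of this kind that needs no interferometer. Let $\Omega$ consist of $k$ equiprobable orthogonal pure states in dimension $d$. Perfect discrimination extracts $\mathbf S(\Omega)=\log_2k$ c-bits. Let $\mathbf C_{\rm MIO}(\Omega)$ count the co-bits that can survive when the discrimination is done by a maximally incoherent operation (MIO). They proved that
$$
\mathbf C_{\rm MIO}(\Omega)+\mathbf S(\Omega)\le\log_2d. \tag{1}
$$
They showed that Fourier states attain equality for every $k$, and that a complete basis retains no coherence. They also gave a necessary condition for equality and raised the question of which other ensembles attain it.

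The Fourier example rules out a better bound in terms of $k$ and $d$ for all ensembles, but it is highly structured. Does (1) describe a typical ensemble, and if it does not, what replaces it?

In this work we address these questions for Haar-random ensembles. When $k/d$ has a limit in $(0,1)$, relation (1) is asymptotically an equality up to $k/d=\pi/4$ and has a strictly positive gap beyond that value. Near a complete basis, the linear bound on the surviving robustness improves to a $3/2$ power, which is the true order when $d-k\gg\sqrt{d\log d}$. Finally, the total loss of coherence known for $k=d$ extends almost surely to all $k\ge d+1-\sqrt d$, and no further.

The underlying problem is to prescribe the diagonal of a positive operator on a random subspace. This is a form of ellipsoid fitting [5, 6], whose sharp threshold at a quadratic number of points was recently established [7]. Maillard and Kunisky [8] gave replica predictions for that regime when the radii of the points fluctuate slightly. Here the radii fluctuate at order one, the threshold is linear, and $k$ fits must together form one measurement. Our use of free probability is closest to that of Belinschi, Collins and Nechita [9], who described the reduced states of a random subspace on a subsystem of fixed dimension. We need to prescribe all $d$ diagonal entries exactly.

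## II. Coherence preserved in state discrimination

Fix $d\ge2$ and the incoherent basis $\{|x\rangle\}$, and let $\Delta$ be the dephasing map. A channel is an MIO if it sends diagonal states to diagonal states. It is an incoherent operation (IO) if it has Kraus operators with at most one nonzero entry in each column [10]. The robustness of coherence [11] is given by
$$
1+C_R(\sigma)=2^{C_{\max}(\sigma)}=\max\{\operatorname{Tr}\sigma K:\ K\ge0,\ \Delta(K)=I\}.
$$
For an orthonormal ensemble $\Omega=\{(1/k,|\psi_j\rangle)\}_{j=0}^{k-1}$, write
$$
\psi_j=|\psi_j\rangle\langle\psi_j|,\quad P=\sum_j\psi_j,\quad Q=I-P,\quad r=d-k,\quad \gamma=r/d .
$$
We call $X$ an operator *on* $Q$ if $X=QXQ$.

**Definition** (Post-discrimination coherence [4]). Let $\eta$ be the maximum of $\frac1k\sum_jC_R(\operatorname{Tr}_B\mathcal N(\psi_j))$ over all MIO channels $\mathcal N_{A\to BA'}$, with $A'\cong A$, such that measuring $B$ in its incoherent basis returns $j$ with certainty on input $\psi_j$. Then $\mathbf C_{\rm MIO}(\Omega)=\log_2(1+\eta)$.

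The symmetric channels used for coherence distillation in Ref. [12] turn this into a semidefinite program.

**Lemma 1.** *The number $1+\eta$ is the maximum of $\frac1k\sum_j\langle\psi_j|W_j|\psi_j\rangle$ subject to*
$$
F_j\ge0,\quad \sum_jF_j=Q,\quad 0\le W_j\le d(\psi_j+F_j),\quad \Delta(W_j)=\Delta(\psi_j+F_j).
$$

A feasible $W_j$ is supported on the range $\mathcal V_j$ of $\psi_j+Q$. It therefore has the form
$$
W_j=(1+t_j)\psi_j+|w_j\rangle\langle\psi_j|+|\psi_j\rangle\langle w_j|+T_j ,
$$
where $Qw_j=w_j$, $T_j\ge0$ is on $Q$, and $\|w_j\|^2\le(1+t_j)\operatorname{Tr}T_j$. For every real diagonal $D$, the last constraint gives
$$
t_j\langle\psi_j|D|\psi_j\rangle+2\operatorname{Re}\langle\psi_j|D|w_j\rangle=\operatorname{Tr}D(F_j-T_j). \tag{2}
$$
Taking $D=I$ at an optimal point, we obtain
$$
t_j=\operatorname{Tr}F_j-\operatorname{Tr}T_j,\qquad \eta=\frac1k\sum_jt_j=\frac rk-\frac1k\sum_j\operatorname{Tr}T_j . \tag{3}
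$$
This recovers (1) in the form $\eta\le r/k$. Equality forces $\Delta(F_j)=t_j\Delta(\psi_j)$, so the unused subspace must imitate the populations of the states. Our protocols use the following more flexible form of imitation.

**Lemma 2.** *Suppose that operators $F_j^\pm\ge0$ satisfy $\Delta(F_j^+-F_j^-)=\Delta(\psi_j)$ for all $j$, and $\sum_jF_j^\pm\le\Lambda Q$ for both signs. Then $\eta\ge(1-1/d)/\Lambda$.*

Both lemmas are proved in Appendix A.

## III. Coherence-distinguishability duality for random ensembles

From now on $|\psi_j\rangle=U|j\rangle$, where $U$ is a Haar-random unitary. Limits are taken as $d\to\infty$ with $k=k(d)$. The abbreviation w.h.p. means with probability tending to one, and random $o(1)$ terms tend to zero in probability.

**Theorem 3** (Saturation threshold). *Suppose that $k/\log d\to\infty$ and $k/d\to\kappa\in[0,1)$.*

*(i) If $\kappa\le\pi/4$, then*
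$$
\mathbf C_{\rm MIO}(\Omega)+\mathbf S(\Omega)=\log_2d-o(1).
$$

*(ii) If $\kappa>\pi/4$, there is $g(\kappa)>0$ such that w.h.p.*
$$
\mathbf C_{\rm MIO}(\Omega)+\mathbf S(\Omega)\le\log_2d-g(\kappa).
$$
*In this range, $\eta\ge\dfrac{1-\kappa}{1-\pi/4}\cdot\dfrac rk-o(1)$.*

Below the threshold, asymptotic saturation thus needs no special structure. The last inequality shows that the gap opens continuously.

The constant has a direct meaning. Let $\xi$ be a standard complex Gaussian, so that $\mathbb E|\xi|^2=1$ and $(\mathbb E|\xi|)^2=\pi/4$. For pure states, $1+C_R(\psi)=(\sum_x|\langle x|\psi\rangle|)^2$ [11], which is $(\pi/4+o(1))d$ for a random state. The threshold is therefore the point at which the c-bits $\mathbf S(\Omega)$ overtake the co-bits $C_{\max}(\psi_j)$ of a single member.

For $\kappa>0$, both lower bounds in Theorem 3 come from one construction.

**Proposition 4.** *Let $k/d\to\kappa\in(0,1)$. Suppose that $h_\pm:\mathbb C\to\mathbb R$ satisfy*
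$$
h_+(\xi)^2-h_-(\xi)^2=|\xi|^2,\qquad \kappa\,\mathbb Eh_\pm(\xi)^2\le(\mathbb Eh_\pm(\xi))^2<\infty .
$$
*Then*
$$
\eta\ge\frac{1-\kappa}{\kappa\,\mathbb Eh_+(\xi)^2}-o(1).
$$

The construction is in Appendix C, and the converse is in Appendix D.

Ref. [4] showed that equality in (1) requires $C_{\max}(\hat\omega)+S(\hat\omega)=\log_2d$, where $\hat\omega=P/k$ is the average state and $S$ is the von Neumann entropy. This condition does not detect the transition.

**Proposition 5.** *If $k/d\to\kappa\in(0,1)$, then w.h.p. $C_{\max}(\hat\omega)+S(\hat\omega)=\log_2d$ holds exactly.*

For $\pi/4<\kappa<1$, most ensembles therefore meet the necessary condition and still miss equality by a constant. The proof is in Appendix B.

## IV. Boundary cases: nearly complete ensembles

When few states are missing from a complete basis, (1) allows a robustness of about $\gamma=1-k/d$. Typical ensembles preserve much less.

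**Theorem 6** (The 3/2 law). *There are absolute constants $c,C>0$ for which the following hold.*

*(i) If $k\ge d/2$, then w.h.p. $\eta\le C\gamma^{3/2}$. If also $r/\sqrt{d\log d}\to\infty$, then w.h.p. $\eta\ge c\gamma^{3/2}$.*

*(ii) For every $\varepsilon>0$ there is $\kappa_0<1$ such that, if $k/d\to\kappa\in(\kappa_0,1)$, then w.h.p.*
$$
(4-\varepsilon)\gamma^{3/2}\le\eta\le(4+\varepsilon)\gamma^{3/2}.
$$

The proof is in Appendix E. Still closer to completeness, the surviving coherence vanishes exactly.

**Theorem 7.** *For all $d\ge2$ and $1\le k\le d$, almost surely,*
$$
\mathbf C_{\rm MIO}(\Omega)=0\quad\Longleftrightarrow\quad(d-k+1)^2\le d .
$$

IO and MIO achieve the same discrimination probability [4], but under IO the coherence disappears much sooner.

**Proposition 8.** *If $k>d/2$, then almost surely every IO that discriminates $\Omega$ perfectly maps each $\psi_j$ to an incoherent state.*

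For $1/2<\kappa\le\pi/4$, a typical ensemble thus saturates the duality asymptotically under MIO and retains nothing under IO. Theorem 7 and Proposition 8 are proved in Appendix F.

## V. Conclusion

For Haar-random ensembles with $k/d\to\kappa\in(0,1)$, the coherence-distinguishability duality is asymptotically tight exactly when $\kappa\le\pi/4$. The deciding question is whether the unused subspace can imitate the populations of the individual states. The same obstruction produces the $3/2$ law and the total loss of coherence at $d-k\le\sqrt d-1$.

We have not determined the limiting value of $\eta$ for fixed $\kappa\in(\pi/4,1)$. It is also open whether the constant $4$ holds throughout $\sqrt d\ll d-k\ll d$, and how $\eta$ grows when $d-k$ is of order $\sqrt d$.

## Appendix A: The semidefinite program

**Proof of Lemma 1.** Let $\mathcal N$ be admissible and put $\mathcal N_j=\langle j|\mathcal N(\cdot)|j\rangle_B$. These maps are completely positive and preserve diagonality. The POVM $E_j=\mathcal N_j^\dagger(I)$ discriminates $\Omega$ perfectly. Hence $E_j=\psi_j+F_j$ with $F_j\ge0$ and $\sum_jF_j=Q$, and $\operatorname{Tr}_B\mathcal N(\psi_j)=\mathcal N_j(\psi_j)$.

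Let $K_j$ attain $1+C_R(\mathcal N_j(\psi_j))$, and set $W_j=\mathcal N_j^\dagger(K_j)$. Since $0\le K_j\le dI$, we have $0\le W_j\le dE_j$. Since $\mathcal N_j(|x\rangle\langle x|)$ is diagonal and $\Delta(K_j)=I$, we have $\Delta(W_j)=\Delta(E_j)$. This is a feasible point with the required value.

Conversely, take a feasible point and put $E_j=\psi_j+F_j$. Let $\Psi$ project onto the uniform superposition, and define
$$
\mathcal N(\rho)=\sum_j|j\rangle\langle j|\otimes\left[\frac{\operatorname{Tr}W_j\rho}{d}\,\Psi+\operatorname{Tr}\Big[\Big(E_j-\frac{W_j}d\Big)\rho\Big]\frac{I-\Psi}{d-1}\right].
$$
This channel discriminates perfectly. On input $|x\rangle\langle x|$ the bracket equals $\langle x|E_j|x\rangle I/d$, so $\mathcal N$ is an MIO. The witness $K=d\Psi$ gives $1+C_R(\operatorname{Tr}_B\mathcal N(\psi_j))\ge\langle\psi_j|W_j|\psi_j\rangle$. ∎

**Proof of Lemma 2.** Put $t=(1-1/d)/\Lambda$. Then $R=Q-t\sum_j(F_j^++F_j^-/(d-1))$ is positive semidefinite. As $\operatorname{Tr}F_j^+\ge1$, taking traces gives $t\le r/k\le d-1$. The operators
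$$
F_j=tF_j^++\frac{t}{d-1}F_j^-+\frac Rk,\qquad W_j=(1+t)\psi_j+\frac{td}{d-1}F_j^-+\frac Rk
$$
are therefore feasible in Lemma 1, with value $1+t$. ∎

## Appendix B: Random matrix tools

Write $\tau=\frac1d\operatorname{Tr}$. For a function $\varphi$ on $\mathbb C$, let $\mathbb E\varphi=\mathbb E\varphi(\xi)$, and let $\varphi(\xi_j)$ be the diagonal matrix with entries $\varphi(\sqrt d\,U_{xj})$. A *step function* is a function of $|\xi|$ that is constant on each of finitely many nondegenerate intervals partitioning $[0,\infty)$. The constants $c,C$ may change from line to line.

We use four known facts.

**(F1)** If $f$ is $L$-Lipschitz on the unitary group in Hilbert–Schmidt norm, then $\Pr[|f-\mathbb Ef|\ge s]\le2e^{-ds^2/(12L^2)}$ [13, Cor. 17].

**(F2)** Let $\varphi$ be continuous almost everywhere, with $|\varphi(\xi)|\le C(1+|\xi|^2)$. The average of $\varphi(\sqrt d\,U_{xj})$ along a row or column is $\mathbb E\varphi+o(1)$, uniformly over all rows and columns. For bounded continuous $\varphi,\varphi'$, also $\tau(\varphi(\xi_0)\varphi'(\xi_1))=\mathbb E\varphi\,\mathbb E\varphi'+o(1)$.

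These limits follow by generating the vectors from Gaussians. Uniformity follows from (F1) for bounded Lipschitz $\varphi$, and then by approximation from above and below. The tails are controlled because every row and column has norm one.

In the rest of this appendix, $k/d\to\kappa\in(0,1)$. Put $Y=Q/\gamma-I$, so that $\tau(Y)=0$ and $\tau(Y^2)=k/r$.

**(F3)** For fixed $n\ge1$, $\mathbb E\tau(D_1Y\cdots D_nY)\to0$ uniformly over deterministic traceless contractions $D_i$. This is Voiculescu's asymptotic freeness [14].

**(F4)** Let $z$ be a bounded self-adjoint variable, free from a projection $q$ of trace $1-\kappa$, and suppose that $qzq\ge\lambda q$. Let $Z$ be deterministic Hermitian matrices whose eigenvalues lie in the spectrum of $z$ and converge to $z$ in distribution. Then $QZQ\ge(\lambda-o(1))Q$. This is the result of Collins and Male [15, Cor. 2.2], applied to $\|z\|I-Z$.

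Our diagonal matrices depend on $U$, so we need a uniform version of (F3). A *word* is a product of a fixed number of factors that are alternately $Y$ and diagonal. Each diagonal factor has bounded norm and normalized trace $o(1)$, and may depend on $U$ arbitrarily. The empty word is $I$.

**Lemma S1.** *For any two words,*
$$
\tau\big((u_1\cdots u_n)^\dagger v_1\cdots v_m\big)=\delta_{nm}\prod_i\tau(u_i^\dagger v_i)+o(1).
$$

**Proof.** For fixed contractions $D_i$, the function $\tau(D_1Y\cdots D_nY)$ is $O(d^{-1/2})$-Lipschitz in $U$. By (F1), it deviates from its mean by $\varepsilon$ with probability at most $Ce^{-c\varepsilon^2d^2}$. The $n$-tuples of traceless diagonal contractions have an $\varepsilon$-net of size $(C/\varepsilon)^{2nd}$. By (F3) and a union bound, the supremum of $|\tau(D_1Y\cdots D_nY)|$ over these tuples is $o(1)$.

Thus nonempty words of even length have normalized trace $o(1)$. For odd length, merge the two end factors by cyclicity, center their product, and induct. Here we use that $Y^2-\tau(Y^2)I$ is a bounded multiple of $Y$.

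If $u_1$ and $v_1$ have different types, the product in the statement is itself a word, and both sides are $o(1)$. Otherwise, center $u_1^\dagger v_1$ and induct on the length. ∎

Let $A_{xy}=|Q_{xy}|^2$. The operator $Q\operatorname{diag}(v)Q$ has diagonal $Av$; this ansatz comes from Ref. [5]. Write $\|\cdot\|_{p\to q}$ for operator norms between $\ell_p$ spaces with the normalized counting measure.

Suppose that $A$ is invertible. Given real vectors $e_j$, put $H_j^\pm=Q\operatorname{diag}((A^{-1}e_j)_\pm)Q\ge0$, where the subscripts denote positive and negative parts. Then
$$
H_j^+-H_j^-\text{ has diagonal }e_j,\qquad \sum_jH_j^\pm\le\|A^{-1}\|_{\infty\to\infty}\Big(\max_x\sum_j|e_j(x)|\Big)Q. \tag{4}
$$

**Lemma S2.** *W.h.p. $A$ is invertible and $\|A^{-1}\|_{\infty\to\infty}\le C_\kappa$.*

**Proof.** Let $J$ have all entries equal to $1/d$, and write
$$
A=\operatorname{diag}(Q_{xx}^2)+\gamma(1-\gamma)J+N.
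$$
By (F1), $\max_x|Q_{xx}-\gamma|=o(1)$. Since $\sum_yA_{xy}=Q_{xx}$, this gives $\|NJ\|_{\infty\to\infty}=o(1)$.

Lemma S1 gives
$$
\tau(DQD'Q)=\gamma^2\tau(DD')+\gamma(1-\gamma)\tau(D)\tau(D')+o(1)
$$
uniformly over diagonal contractions. Hence $\|N\|_{\infty\to1}=o(1)$.

The vector $(Q_{yx})_{y\ne x}$ has length at most one and a unitarily invariant law. Therefore $(\sum_{y\ne x}|Q_{yx}|^4)^{1/4}$ has mean $O(d^{-1/4})$. It is $2$-Lipschitz in $U$, so by (F1) it is w.h.p. $O(d^{-1/4})$ for all $x$. Hence $\|N\|_{2\to\infty}=O(1)$.

Now $\|N\|_{\infty\to2}^2\le\|N\|_{\infty\to1}\|N\|_{\infty\to\infty}=o(1)$. It follows that $N^2$ and $JN$ are also $o(1)$ in the $\infty\to\infty$ norm. Multiplying out gives
$$
A\cdot\gamma^{-2}\big(I-(1-\gamma)J-\gamma^{-2}N\big)=I+o(1)
$$
in that norm, and the second factor is bounded. ∎

**Proof of Proposition 5.** Apply Lemma S2 to the uniformly random projector $P$, with $A'_{xy}=|P_{xy}|^2$. Since $A'\mathbf 1=\kappa\mathbf 1+o(1)$ uniformly in the entries, $v=A'^{-1}\mathbf 1=\mathbf 1/\kappa+o(1)$ is w.h.p. positive. Then $K=P\operatorname{diag}(v)P\ge0$ has unit diagonal, and $\operatorname{Tr}\hat\omega K=d/k$. Thus $2^{C_{\max}(\hat\omega)}\ge d/k$. The reverse inequality follows from $\hat\omega\le I/k$. ∎

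## Appendix C: Attaining the duality bound

**Lemma S3.** *Let $k/d\to\kappa\in(0,1)$. Let $h$ be real, bounded and Lipschitz, with $\kappa\,\mathbb Eh^2<(\mathbb Eh)^2$. For every $\varepsilon>0$ there are w.h.p. operators $\widetilde M_j\ge0$ such that*
$$
\frac1k\sum_j\widetilde M_j\le\frac{\mathbb Eh^2+\varepsilon}{1-\kappa}\,Q,\qquad \max_x\frac1k\sum_j\big|\langle x|\widetilde M_j-h(\xi_j)^2|x\rangle\big|\le\varepsilon .
$$

**Proof.** Scale $h$ so that $\mathbb Eh=1$. The hypothesis becomes $\rho:=\frac{\kappa}{1-\kappa}\operatorname{Var}h<1$.

*Step 1: one state.* We sum alternating words, a device from Haagerup's treatment of free convolution [16]. Put $H=h(\xi_j)$ and $H^\circ=H-I$, so that $\tau(H^\circ)=o(1)$ by (F2). Let
$$
a_n=YH^\circ YH^\circ\cdots,\qquad b_n=H^\circ YH^\circ Y\cdots
$$
have $n$ factors each, with $a_0=b_0=I$. For $\ell\ge1$, define
$$
X=(I+Y)\sum_{n=0}^{\ell}b_n=H\sum_{n=0}^{\ell-1}a_n+a_\ell+a_{\ell+1}. \tag{5}
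$$
The two expressions agree because $Yb_n=a_{n+1}$ and $H^\circ a_n=b_{n+1}$. The first shows that $X=QX$.

For any bounded diagonal $D$, write $D=\tau(D)I+D^\circ$ and apply Lemma S1. This gives
$$
\tau(a_n^\dagger Da_m)=\delta_{nm}\alpha_n\tau(D)+o(1),\qquad \alpha_{2i}=\rho^i,\quad\alpha_{2i+1}=\frac{\kappa\rho^i}{1-\kappa}.
$$
Put $s=\sum_{n<\ell}\alpha_n\ge1$, and fix $\ell$ so large that $\theta=(\alpha_\ell+\alpha_{\ell+1})/s<\varepsilon/2$. The operator $M_j=XX^\dagger/s$ is positive, is on $Q$, and has bounded norm. The second expression in (5) gives
$$
\tau(DM_j)=\tau\big(D(H^2+\theta I)\big)+o(1).
$$
Choosing the entries of $D$ to be the signs of the diagonal errors, and using boundedness, we obtain
$$
\mathbb E\,\frac1d\sum_x\big|\langle x|M_j-h(\xi_j)^2|x\rangle-\theta\big|\to0. \tag{6}
$$

*Step 2: the average over states.* Put $M=\frac1k\sum_jM_j$ and $\mu=(\mathbb Eh^2+\theta)/(1-\kappa)$. Multiply out $M_j$ and center the factors repeatedly, using Gaussian means for the diagonal factors. This gives $M_j=M'+M_j''$. The term $M'$ is a linear combination of $I$ and $Y$, with deterministic coefficients independent of $j$. The term $M_j''$ is a linear combination of words that contain at least one diagonal factor. Each such factor is $\varphi(\xi_j)$ for a bounded continuous $\varphi$ with $\mathbb E\varphi=0$.

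By Lemma S1 and (F2), the quantities $\tau(PM_j'')$, $\tau(QM_j'')$ and $\tau(M_0''M_1'')$ are $o(1)$. Also $\tau(PM_j)=0$ and $\tau(QM_j)=\mathbb Eh^2+\theta+o(1)$. Hence $M'=\mu Q+o(1)$ in norm. Since the columns of $U$ are exchangeable,
$$
\mathbb E\,\tau\big((M-\mu Q)^2\big)\to0. \tag{7}
$$

*Step 3: every coordinate.* Define
$$
f_x(U)=\frac1k\sum_j\big|\langle x|M_j-h(\xi_j)^2|x\rangle-\theta\big|+\|(M-\mu Q)|x\rangle\| .
$$
Permuting the rows of $U$ shows that $\mathbb Ef_x$ does not depend on $x$. By (6) and (7), it tends to zero.

Replacing $U$ by $U'$ changes $M_j$ and $h(\xi_j)^2$ in operator norm by at most
$$
C\big(\|U-U'\|_{\rm HS}+\sqrt d\,\|(U-U')|j\rangle\|\big).
$$
By Cauchy–Schwarz, the average of this bound over $j$ is at most $C(1+\sqrt{d/k})\|U-U'\|_{\rm HS}$. Thus $f_x$ is $O(1)$-Lipschitz, and (F1) gives $\max_xf_x=o(1)$.

*Step 4: normalization.* On the range of $Q$, let $\Theta$ be the function $y\mapsto\min\{1,\sqrt{\mu/y}\}$ of $M$, with value $1$ at $y=0$. Set $\Theta=0$ on the range of $P$. Then
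$$
\Theta M\Theta\le\mu Q,\qquad (Q-\Theta)^2\le(M-\mu Q)^2/\mu^2 .
$$
Put $\widetilde M_j=\Theta M_j\Theta$. Each diagonal entry changes by at most $2\|M_j\|\,\|(Q-\Theta)|x\rangle\|\le Cf_x$. Both claims follow. ∎

**Proof of Proposition 4.** Fix $\varepsilon>0$. We may assume that $\mathbb Eh_\pm\ge0$. Adding a small positive constant makes the moment inequalities strict. Approximation in $L^2$ then gives functions $g_\pm$ that satisfy the hypotheses of Lemma S3, with
$$
\mathbb Eg_\pm^2\le\mathbb Eh_+^2+\varepsilon,\qquad \mathbb E\big|g_+^2-g_-^2-|\xi|^2\big|\le\varepsilon .
$$
Let $\widetilde M_j^\pm$ be the operators from that lemma, and let $e_j$ be the diagonal of $d\psi_j-\widetilde M_j^++\widetilde M_j^-$. Lemma S3 and (F2), applied to rows, give
$$
\max_x\frac1k\sum_j|e_j(x)|\le(2+1/\kappa)\varepsilon+o(1).
$$
Take $H_j^\pm$ from (4), and put $F_j^\pm=(\widetilde M_j^\pm+H_j^\pm)/d$. Then $\Delta(F_j^+-F_j^-)=\Delta(\psi_j)$ exactly. By Lemma S2, w.h.p.
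$$
\sum_jF_j^\pm\le\frac kd\left(\frac{\mathbb Eh_+^2}{1-\kappa}+C_\kappa\varepsilon\right)Q .
$$
Apply Lemma 2 and let $\varepsilon\to0$. ∎

**Proof of the lower bounds in Theorem 3.** For $0<\kappa\le\pi/4$, take $h_+=|\xi|$ and $h_-=0$. Proposition 4 gives $\eta\ge r/k-o(1)$.

For $\kappa>\pi/4$, take $\beta=(\kappa-\pi/4)/(1-\kappa)$, $h_+=\sqrt{|\xi|^2+\beta}$ and $h_-=\sqrt\beta$. Jensen's inequality gives $(\mathbb Eh_+)^2\ge\pi/4+\beta=\kappa(1+\beta)$. Proposition 4 applies with $\mathbb Eh_+^2=(1-\pi/4)/(1-\kappa)$.

For $\kappa=0$, each $P_{xx}$ has the law $\mathrm{Beta}(k,d-k)$. Since $k/\log d\to\infty$, its tail bounds give $\delta:=\max_xP_{xx}=(1+o(1))k/d$. The identity $\sum_y|P_{xy}|^2=P_{xx}$ implies $\|A-I\|_{\infty\to\infty}\le3\delta$. Apply (4) with $e_j$ the diagonal of $\psi_j$. Lemma 2 then gives
$$
\eta\ge(1-1/d)(1-3\delta)/\delta=(1-o(1))\,d/k .\qquad∎
$$

## Appendix D: The gap above π/4

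The next lemma is a free compression estimate, proved in the manner of the norm computations of Akemann–Ostrand and Lehner [17].

**Lemma S4.** *Let $k/d\to\kappa\in(0,1)$, and let $z$ be a strictly positive step function. Then, uniformly in $j$,*
$$
Q\,z(\xi_j)\,Q\ge\left(\frac{\kappa}{\mathbb Ez^{-1}}-o(1)\right)Q .
$$

**Proof.** Let $q$ be a projection of trace $1-\kappa$, free from $z(\xi)$. In the $L^2$ space of the free product, let $\Pi_q$ and $\Pi_z$ project onto the spans of the alternating centered words that begin in the respective algebras. Then $\Pi_q\le1-\Pi_z$.

For either algebra $\mathcal A$, this space factors as $L^2(\mathcal A)\otimes\mathcal K$. Left multiplication by $\mathcal A$ acts on the first factor, and $1-\Pi_{\mathcal A}=|1\rangle\langle1|\otimes I$.

For the algebra of $z$, Cauchy–Schwarz gives $|\mathbb Ef|^2\le\mathbb Ez^{-1}\,\mathbb E[z|f|^2]$. Thus $z\ge(1-\Pi_z)/\mathbb Ez^{-1}\ge\Pi_q/\mathbb Ez^{-1}$. On its own two-dimensional $L^2$ space, $q$ has rank one and $\langle1|q|1\rangle=1-\kappa$. Thus $q\Pi_qq=\kappa q$, and
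$$
qzq\ge\kappa q/\mathbb Ez^{-1}.
$$

Now condition on a state $\psi_j$ for which the frequencies of the values of $z$ are as in (F2). The range of $Q$ is uniformly distributed in $\psi_j^\perp$. By interlacing, the compression of $z(\xi_j)$ to $\psi_j^\perp$ dominates an operator whose eigenvalues are those of $z(\xi_j)$ with one largest eigenvalue removed. Apply (F4) to this operator in dimension $d-1$.

Its least eigenvalue on the range of $Q$ is a bounded Lipschitz function of the remaining Haar unitary. By (F1), a fixed deviation below the claimed bound has exponentially small conditional probability. A union bound over $j$ finishes the proof. ∎

**Proof of the upper bound in Theorem 3(ii).** For $z=1/|\xi|$ we have $\mathbb E[z|\xi|^2]\,\mathbb Ez^{-1}=\pi/4<\kappa$. By approximation, there are a strictly positive step function $z$ and numbers $\alpha,\lambda$ with
$$
\mathbb E[z|\xi|^2]<\alpha<\lambda<\kappa/\mathbb Ez^{-1}.
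$$
Put $b=\max z$. By (F2) and Lemma S4, w.h.p. every $j$ satisfies $\langle\psi_j|z(\xi_j)|\psi_j\rangle\le\alpha$ and $Qz(\xi_j)Q\ge\lambda Q$.

Take an optimal point, and write $f_j=\operatorname{Tr}F_j$ and $L_j=\operatorname{Tr}T_j$. Equation (2) with $D=z(\xi_j)$, together with $t_j\le f_j$, gives
$$
\lambda f_j\le\alpha f_j+2b\sqrt{(1+t_j)L_j}+bL_j .
$$
Let $L=\frac1k\sum_jL_j$. By (3), $1+\eta+L=d/k$. Averaging over $j$ and applying Cauchy–Schwarz yields $(\lambda-\alpha)r/k\le3b\sqrt{Ld/k}$. Consequently,
$$
2^{\mathbf C_{\rm MIO}(\Omega)+\mathbf S(\Omega)}=d-kL\le d\left[1-\Big(\frac{(\lambda-\alpha)\gamma}{3b}\Big)^2\right].
$$
Since $\gamma\to1-\kappa>0$, this is the required gap. ∎

## Appendix E: The 3/2 law

**Proof of the upper bounds in Theorem 6.** Fix $\varepsilon\in(0,1/4)$. The variable $|\xi|^2-1$ has mean zero and variance one. By $L^2$ approximation, there is a step function $\phi$ with
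$$
\mathbb E\phi=0,\qquad \mathbb E\phi^2=1,\qquad \mathbb E[\phi|\xi|^2]\ge1-\varepsilon .
$$
Constants in this proof may depend on $\phi$.

We may assume that $\sqrt d-1<r\le\gamma_0d$ for a small constant $\gamma_0$. For smaller $r$, Theorem 7 gives $\eta=0$. For larger $r$, the upper bound in (i) follows from $\eta\le r/k\le2\gamma$.

Put $D_j=\phi(\xi_j)-\tau(\phi(\xi_j))I$. By (F2), w.h.p. every $j$ satisfies
$$
\langle\psi_j|D_j|\psi_j\rangle\ge1-2\varepsilon,\qquad \sum_x|\langle x|\psi_j\rangle|\ge0.85\sqrt d .
$$
Condition on one such state and drop the index $j$. Let $G$ be an independent $d\times r$ matrix of independent complex Gaussians of variance $1/d$. We can realize $Q=VV^\dagger$, where $V$ is the isometry in the polar decomposition of $(I-\psi)G$.

The main difficulty is the term containing $w$ in (2). To control it, fix a $1/10$-net of the unit sphere of $\mathbb C^r$, of size at most $21^{2r}$. For $u$ in the net, let $\Sigma_u$ be diagonal with entries $\operatorname{sign}\operatorname{Re}(\langle\psi|x\rangle\langle x|G|u\rangle)$. With probability at least $1-Ce^{-r}$, all such $u$ satisfy
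$$
\begin{gathered}
\|G^\dagger G-I\|,\ \|G^\dagger DG\|,\ \|G^\dagger\Sigma_uG\|,\ \|G^\dagger|\psi\rangle\|,\ \|G^\dagger D|\psi\rangle\|\le C\sqrt\gamma,\\
\operatorname{Re}\langle\psi|\Sigma_uG|u\rangle\ge0.47-C\sqrt\gamma .
\end{gathered} \tag{8}
$$

To see this, evaluate any of the first three matrices as a quadratic form at a fixed unit vector. The result is a sum of $d$ independent subexponential terms of scale $O(1/d)$. Its mean is zero: for $D$ because $\operatorname{Tr}D=0$, and for $\Sigma_u$ because reversing the sign of a row of $G$ reverses the corresponding term. Bernstein's inequality and a union bound over nets give the three estimates.

The next two are standard bounds on Gaussian vectors. The last quantity equals $\sum_x|\operatorname{Re}(\langle\psi|x\rangle\langle x|G|u\rangle)|$. It is a $1$-Lipschitz function of $Gu$ with mean $\sum_x|\langle x|\psi\rangle|/\sqrt{\pi d}>0.47$, so Gaussian concentration applies. Since $r>\sqrt d-1$, the estimates (8) hold w.h.p. for all $j$.

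By (8), $\|V-G\|\le C\sqrt\gamma$. Hence $\|QDQ\|$, $\|Q\Sigma_uQ\|$ and $\|QD|\psi\rangle\|$ are at most $C\sqrt\gamma$. If $\gamma_0$ is small, every $w$ in the range of $Q$ also has a net point $u$ with $\operatorname{Re}\langle\psi|\Sigma_u|w\rangle\ge\|w\|/4$.

Take an optimal point, put $f=\operatorname{Tr}F$, and suppose that $t>0$. Then $\operatorname{Tr}T\le f$ by (3). Equation (2) with $\Sigma_u$ gives
$$
\|w\|/2\le t+C\sqrt\gamma\,f .
$$
Equation (2) with $D$ now gives
$$
(1-2\varepsilon)t\le2f\|QDQ\|+C\sqrt\gamma\,(t+\sqrt\gamma\,f).
$$
For small $\gamma_0$, this implies $(1-3\varepsilon)t\le(2\|QDQ\|+C\gamma)f$. The same inequality is trivial when $t\le0$. Summing over $j$, we obtain
$$
(1-3\varepsilon)\,\eta\le\Big(2\max_j\|QD_jQ\|+C\gamma\Big)\frac rk . \tag{9}
$$
With $\varepsilon$ fixed, this proves the upper bound in (i).

For (ii), put $\gamma_*=1-\kappa$, and apply Lemma S4 to $z=1\pm\sqrt{\gamma_*}\,\phi$. These functions are positive for small $\gamma_*$, and
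$$
\mathbb Ez^{-1}=1+\gamma_*+O(\gamma_*^{3/2}),\qquad \kappa/\mathbb Ez^{-1}=1-2\gamma_*+O(\gamma_*^{3/2}).
$$
Thus $\max_j\|QD_jQ\|\le2\sqrt{\gamma_*}+C\gamma_*+o(1)$. Insert this in (9), and choose first $\varepsilon$ and then $\gamma_*$ small. ∎

**Proof of the lower bound in Theorem 6(ii).** Put $u=1+\sqrt{\kappa/(1-\kappa)}$ and $h_\pm=(u\pm|\xi|^2)/(2\sqrt u)$. Then $h_+^2-h_-^2=|\xi|^2$, and
$$
(\mathbb Eh_\pm)^2=\frac{(u\pm1)^2}{4u},\qquad \mathbb Eh_\pm^2=\frac{(u\pm1)^2+1}{4u}.
$$
Proposition 4 applies because $(1-\kappa)(u\pm1)^2\ge\kappa$. It gives
$$
\eta\ge\frac{1-\kappa}{\kappa}\cdot\frac{4u}{(u+1)^2+1}-o(1).
$$
The main term is asymptotic to $4(1-\kappa)^{3/2}$ as $\kappa\to1$. ∎

The lower bound in (i) allows $r=o(d)$, so it needs different estimates. The first is of the kind used for ellipsoid fitting in Ref. [6].

**Lemma S5.** *Let $r\le d/2$ and $r/\sqrt{d\log d}\to\infty$. Let $B$ be the $d\times d$ matrix with entries $|U_{xj}|^2-1/d$. Then w.h.p. $A\ge c\gamma^2I$ and $\|B\|\le C/\sqrt d$.*

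**Proof.** Realize the range of $Q$ as that of a $d\times r$ Gaussian matrix $G$ with variance $1/d$, and put $g_x=G^\dagger|x\rangle$. W.h.p. $\|G\|\le2$ and $\min_x\|g_x\|^2\ge\gamma/2$.

Let $a_x$ be the traceless part of $|g_x\rangle\langle g_x|$, normalized in Hilbert–Schmidt norm. By unitary invariance, these independent unit vectors have scalar covariance in a real space of dimension $r^2-1\ge d$. For such vectors, [18, Thm. 5.62] bounds the expected operator-norm distance of their Gram matrix from $I$ by
$$
C\Big(\log d\cdot\mathbb E\max_x\sum_{y\ne x}\langle a_x,a_y\rangle^2\Big)^{1/2}.
$$
Given $a_x$, the summands are independent, with mean $1/(r^2-1)$ and variance $O(r^{-4})$. Bounding the largest deviation by the root of the sum of squared deviations shows that the expected maximum is $O(d/r^2)$. The Gram matrix is therefore w.h.p. at least $I/2$. For real $v$, it follows that
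$$
(v^TAv)^{1/2}=\|Q\operatorname{diag}(v)Q\|_{\rm HS}\ge\tfrac14\Big\|\sum_xv_x|g_x\rangle\langle g_x|\Big\|_{\rm HS}\ge c\gamma\|v\| .
$$

For the second claim, write a $d\times d$ standard complex Gaussian matrix in polar form as $\Gamma=UR$. The factor $R$ is independent of $U$, and its law is invariant under unitary conjugation. Put $a=\mathbb ER_{00}^2$ and $b=\mathbb E|R_{10}|^2$. Then $a+(d-1)b=d$, so $b\le2$. The quarter-circle law gives $a\ge(\mathbb E\tau(R))^2\ge cd$.

Let $\Xi_{xj}=|\Gamma_{xj}|^2-1$. Invariance under diagonal phases removes the cross terms in the conditional expectation, leaving
$$
\mathbb E[\Xi\mid U]=(a-b)B .
$$
The entries of $\Xi$ are independent centered exponentials. For a matrix with independent centered entries and bounded fourth moments, Latała's theorem [19] gives $\mathbb E\|\Xi\|\le C\sqrt d$. The Poincaré inequality for the exponential law gives $\operatorname{Var}\|\Xi\|\le4$. By Jensen's inequality, $\mathbb E\big((a-b)\|B\|-C\sqrt d\big)_+\le2$. Markov's inequality finishes the proof. ∎

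**Proof of the lower bound in Theorem 6(i).** Work on the event of Lemma S5 and the event $\max_xQ_{xx}\le2\gamma$, which also holds w.h.p. The operator $\mathcal L(e)=Q\operatorname{diag}(A^{-1}e)Q$ has diagonal $e$, and $\|\mathcal L(e)\|_{\rm HS}\le C\|e\|/\gamma$.

Let $\beta_j$ be the columns of $B$, and let $\bar\beta$ be the average of the last $r$ columns. Then $\|\bar\beta\|\le C/\sqrt{dr}$. The operator $H=Q/r-\mathcal L(\bar\beta)$ has constant diagonal $1/d$, and $k\|H\|\le C\gamma^{-3/2}$. With $H_j=\mathcal L(\beta_j)$, we have $\Delta(H+H_j)=\Delta(\psi_j)$.

Write $\circ$ for the entrywise product. The Schur product theorem gives
$$
\sum_jH_j^2=Q\Big(Q\circ\sum_jA^{-1}\beta_j\beta_j^TA^{-1}\Big)Q\le\frac{C}{\gamma^4d}\,Q\Delta(Q)Q\le\frac{C}{\gamma^3d}\,Q .
$$
Use $2|H_j|\le\lambda Q+H_j^2/\lambda$ with $\lambda=\gamma^{-3/2}/d$. This yields $\sum_j|H_j|\le C\gamma^{-3/2}Q$. Lemma 2 now applies to $F_j^\pm=H_\pm+(H_j)_\pm$, with $\Lambda=C\gamma^{-3/2}$. ∎

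## Appendix F: Total loss of coherence

**Proof of Theorem 7.** Each $\mathcal V_j$ is a uniformly random subspace of dimension $n=r+1$. Realize it as the range of a $d\times n$ Gaussian matrix $G$, and put $g_x=G^\dagger|x\rangle$. A Hermitian operator supported on $\mathcal V_j$ has the form $GHG^\dagger$, with diagonal entries $\langle g_x|H|g_x\rangle$.

Suppose that $n^2\le d$. A nonzero Hermitian form vanishes only on a null set. Hence each new $|g_x\rangle\langle g_x|$ almost surely enlarges the span of its predecessors, until that span contains all Hermitian matrices. An operator supported on $\mathcal V_j$ is therefore determined by its diagonal. Lemma 1 forces $W_j=\psi_j+F_j$ for all $j$, so $\eta=0$.

Suppose that $n^2>d$, and condition on $\mathcal V_0$. By dimension counting, it supports a Hermitian $H$ with $\|H\|=1$ and $\Delta(H)=0$. The vector $|\psi_0\rangle$ is uniform in $\mathcal V_0$, so almost surely $\langle\psi_0|H|\psi_0\rangle\ne0$. Choose the sign of $H$ to make this number positive. In Lemma 1, take $F_0=Q$ and $W_0=\psi_0+Q+H$. For $j>0$, take $F_j=0$ and $W_j=\psi_j$. This point is feasible because $d\ge2$, and it gives $\eta>0$. ∎

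**Proof of Proposition 8.** Almost surely, each $\mathcal V_j$ meets every coordinate subspace of dimension $k-1$ trivially. Its nonzero vectors then have at least $k$ nonzero entries.

Let $K$ be an incoherent Kraus operator of a perfectly discriminating channel. As $|a\rangle$ runs over the basis of $A'$, the vectors $K^\dagger|j,a\rangle$ have disjoint supports. They are orthogonal to every $|\psi_i\rangle$ with $i\ne j$, so they lie in $\mathcal V_j$. Since $2k>d$, at most one of them is nonzero. Thus $K|\psi_j\rangle$ is a multiple of a basis vector, for every $K$ and $j$. ∎
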